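# THE BOUNDARY LAYER AND THE ASYMPTOTIC RISK OF MONOTONE MEDIAN REGRESSION AT SMOOTH FUNCTIONS OF FOUR OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $n$ observation points be drawn from a positive $C^2$ density on $[0,1]^d$, $d\ge4$. Assume that the median regression function is $C^2$ with positive partial derivatives, and that the error density at the median is positive and continuous. We show that the integrated squared error of monotone median regression, truncated at $\pm\log^2n$, is asymptotic to $Cn^{-3/(2d)}$, almost surely and in the mean. To first order, all of this error is a nonrandom bias in a layer of width $n^{-1/(2d)}$ along the faces of the cube. The bias and the constant $C$ are explicit, apart from one number which depends only on $d$.

The same law is proved for monotone least squares under a uniform design and identically distributed errors with an exponential moment. The two estimators are then compared.

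## 1. Introduction and summary

To each point $x$ of $I=[0,1]^d$ attach a distribution function $F_x$ with median $m(x)$ and, when it exists, mean $\mu(x)$. We observe independent copies $(X_j,Y_j)$, $j\le n$, of a pair $(X,Y)$ in which $Y$ has conditional distribution function $F_X$. Let $\hat m_n$ and $\hat\mu_n$ minimize, respectively,

$$\sum_j|Y_j-f(X_j)|\qquad\text{and}\qquad\sum_j(Y_j-f(X_j))^2 \tag{1.1}$$

among functions $f$ on $I$ which are nondecreasing in every coordinate. Any measurable choice of minimizer is allowed. Since (1.1) does not control $f$ beyond the extreme observation points, both estimators are truncated at $\pm\log^2n$.

For $d=1$, Cryer, Robertson, Wright and Casady (1972) introduced $\hat m_n$ and proved it consistent away from the endpoints. They also observed that both estimators are biased outward at the extreme observation points, and they compared the total errors of the two by simulation. Robertson and Wright (1973) extended the median estimator to two variables. We ask how large this bias is, and what share of the total error it accounts for.

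In one dimension the share is asymptotically nil. The endpoints add only $O(n^{-1}\log n)$ to a least squares risk of order $n^{-2/3}$ (Zhang (2002)). For $d\ge3$, Han, Wang, Chatterjee and Samworth (2019) and Han (2021) showed that, up to logarithms, the risk of $\hat\mu_n$ is $n^{-1/d}$ in the worst case. The first of these papers also obtained $n^{-2/d}$ at constant functions. Sharp local asymptotics are available for a different procedure, the block estimator (Han and Zhang (2020)). We know of no published result which gives even the order of the risk of $\hat m_n$ or $\hat\mu_n$ at a smooth, strictly increasing function when $d\ge3$.

We study $\hat m_n$ under condition (M) and $\hat\mu_n$ under condition (A).

**(M)** $X$ has a positive density $w\in C^2(I)$. The function $m$ is in $C^2(I)$, and each $\partial_im$ is positive on $I$. Uniformly in $x$,
$$F_x(m(x)+y)=\tfrac12+g(x)y+o(y)\qquad(y\to0),$$
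where $g$ is positive and continuous on $I$.

**(A)** $X$ is uniform on $I$ and $Y=\mu(X)+Z$. The function $\mu$ is in $C^2(I)$, and each $\partial_i\mu$ is positive on $I$. The error $Z$ is independent of $X$, is nondegenerate, and has mean zero and a finite exponential moment.

Condition (M) needs no moments, and it lets the error distribution vary with $x$. Put $\delta=n^{-1/(2d)}$. Theorem 4.4 shows that, for $d\ge3$, the error of $\hat m_n$ at distance $s\delta$ from an inner point of the face $x_i=0$ is asymptotic to

$$-\delta\,\lambda\,\phi(s\,\partial_im/\lambda),\qquad\text{where}\quad \lambda^2=\frac{\kappa_d}{2g}\Big(\frac{\partial_1m\cdots\partial_dm}{w}\Big)^{1/d}. \tag{1.2}$$

The profile $\phi$ is given by a quadrature. The constant $\kappa_d\in(0,\infty)$ is defined by the limit (2.1), and we do not evaluate it. Our main result, Theorem 4.5, gives for $d\ge4$

$$n^{3/(2d)}\,\mathbb E\int_I(\hat m_n-m)^2w\,dx\ \longrightarrow\ \int_0^\infty\phi(s)^2\,ds\int_{\partial I}\frac{\lambda^3w}{|\partial_\nu m|}\,dS, \tag{1.3}$$

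where $\partial_\nu$ is the normal derivative. Analogous statements hold for $\hat\mu_n$ and for certain other powers of the error. Thus the asymptotic risk depends on the regression function only through its gradient on the boundary. For $d=4,5$ the risk is of smaller order than $n^{-2/(d+2)}$, the minimax rate for Lipschitz functions. For $d\ge7$ it is of larger order, even when $m$ is linear.

As in Cryer et al. (1972), statements about medians are turned into statements about sums of signs. Section 2 shows that maximizing such sums gives the level surfaces of the estimator a surface tension. Section 3 shows that this tension controls the surfaces on small scales, which is needed to prove that the interior is negligible. Section 4 obtains the bias and the risk. Section 5 compares the estimators.

Several ideas are borrowed.

- The level set description in Lemma 2.1 is classical; see Jordan, Mühlemann and Ziegel (2019).
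- Bounds like Lemma 2.2(b) appear in Dudley (1982), Karp, Luby and Marchetti-Spaccamela (1984) and Han (2021).
- The use of volume preserving diagonal maps comes from work on longest chains (Hammersley (1972); Calder, Esedoglu and Hero (2014)).
- Section 3 adapts the obstacle method of stochastic homogenization (Caffarelli, Souganidis and Wang (2005); Armstrong and Smart (2014)).
- Lemma 3.2 combines the doubling of variables of Ishii and Lions (1990) with the reflection of Lindvall and Rogers (1986).
- The exponent in Theorem 3.3 corresponds to that predicted for random field interfaces by Grinstein and Ma (1982). Dembin, Elboim and Peled (2025) proved it for surfaces with a quadratic energy.

## 2. Sums over lower sets

Throughout, $d\ge3$ and $D=d-1$. The letters $c,C$ denote positive constants which may change. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every negative power of the large parameter at hand. Polynomially many such events, with uniform bounds, may be intersected.

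A *box* is a product of intervals. A set $L$ is a *lower set* if $y\le x\in L$ implies $y\in L$, in the coordinatewise order. Write $\mathbf 1=(1,\dots,1)$ and $x=u+z\mathbf 1$, with $u$ in $\Pi=\{u:\sum u_i=0\}$. The boundary of a nontrivial lower set is the graph $z=h_L(u)$ of a 1-Lipschitz function. Its outward unit normal is denoted by $\nu$. Conversely, the region under a $d^{-1}$-Lipschitz graph is a lower set.

**LEMMA 2.1.** *Let $|a|<\log^2n$ and $\operatorname{sgn}0=1$. Among lower sets $L$ of $I$, the set $\{\hat m_n\le a\}$ maximizes $\sum_{X_j\in L}\operatorname{sgn}(a-Y_j)$, and $\{\hat\mu_n\le a\}$ maximizes $\sum_{X_j\in L}(a-Y_j)$.*

PROOF. Let $L_a$ be the level set, which the truncation does not affect. We may slightly raise the fitted values on $L_a\setminus L$, or slightly lower those on $L\setminus L_a$, without violating the order. Neither change decreases (1.1). By convexity of the loss, the sum in the lemma is therefore nonnegative over $L_a\setminus L$ and nonpositive over $L\setminus L_a$. ∎

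The *standard model* is a Poisson process of intensity one on $\mathbb R^d$ with independent marks $V$. Given a *drift* $f$, a point $x$ receives a score in one of two ways.

- *Sign scores:* the score is $\operatorname{sgn}(f(x)+V)$, with $V$ uniform on $[-1,1]$.
- *Linear scores:* the score is $f(x)+V$, with $V$ distributed as $-Z$ or as $Z$.

Let $\xi^f(S)$ be the sum of the scores in $S$. It is nondecreasing in $f$, and its mean is $\int_Sf$ when $|f|\le1$. The model and the order are invariant under *motions* $x\mapsto x_0+Tx$, where $T$ is a positive diagonal matrix of determinant one.

**LEMMA 2.2.** *Let $|f|\le1$, and allow any bounded intensity.*

(a) *Let $U$ be a function of the marked points in a set of volume $v$. If adding a point changes $U$ by at most $C(1+|V|)$, then $\|U-\mathbb EU\|_k\le C_k(1+v)^{1/2}$ for every $k$.*

(b) *If $S$ lies in a box of volume $v$, then*
$$\mathbb E\sup_L|\xi^f(L\cap S)-\mathbb E\xi^f(L\cap S)|\le Cv^{1-1/d}.$$

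PROOF. For (a), split the set into $\lceil v\rceil$ parts of volume at most one and reveal them in turn. The martingale differences have bounded $k$th moments, so Burkholder's inequality applies.

Part (b) is trivial for $v\le1$. Otherwise cut the box into $2^{kd}$ congruent cells. Let $L_k$ be the union of the cells contained in $L$, and $L^k$ the union of those meeting $L$. The pair $(L_k,L^k)$ takes at most $\exp(C2^{kD})$ values, because each two-dimensional slice is bounded by a monotone lattice path. Also $|L^k\setminus L_k|\le Cv2^{-k}$, because each diagonal of cells contains at most one cell of this set.

By Bernstein's inequality, the largest centered sum over $S\cap(L_{k+1}\setminus L_k)$ has expected modulus at most $C(v^{1/2}2^{k(d-2)/2}+2^{kD})$. Sum over $k$ until $2^k\asymp v^{1/d}$. At the last level, bound the remainder by the sum of $1+|V|$ over $L^k\setminus L_k$ plus its mean, and use Bernstein's inequality again. ∎

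For bounded $S$ put $\mathcal G(S)=\mathbb E\sup_L\xi^0(L\cap S)$. This set function is subadditive and invariant under motions. It is monotone by Jensen's inequality. It is additive over sets such that no point of one is comparable with a point of another.

Let $\Pi_\eta$ consist of the points with $|z|\le\eta$ and with $u$ in a fixed unit cube of $\Pi$ centered at $0$. Define

$$\kappa=\sqrt d\ \lim_{\eta\downarrow0}\ \limsup_{\ell\to\infty}\ \ell^{-D}\mathcal G(\ell\,\Pi_\eta). \tag{2.1}$$

Lemma 2.2 gives $\kappa<\infty$. The slab $\ell\,\Pi_\eta$ contains $c\ell^D$ mutually incomparable unit cubes for large $\ell$, so $\kappa>0$. We write $\kappa_d$ for its value with sign scores and $\kappa_Z$ for its value with linear scores. Taking complements of lower sets shows that $V$ and $-V$ give the same value.

For $p\ge0$ put $\bar p=(p_1\cdots p_d)^{1/d}$ and $\sigma(p)=\kappa\bar p$. The integral of $\sigma(\nu)$ over a surface is invariant under motions. Over a unit cube of $\Pi$ it equals $\kappa/\sqrt d$.

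In the next two lemmas $\Omega$ is a bounded open box, $\psi\in C^2(\bar\Omega)$ has positive partial derivatives on $\bar\Omega$, and $R\to\infty$.

**LEMMA 2.3.** *Let $\varepsilon>0$.*

(a) *For each lower set $L^0$ there is $\eta>0$ such that w.o.p., for all $L$ with $|h_L-h_{L^0}|<\eta$ over $\Omega$,*
$$R^{-D}\xi^0(R(L\cap\Omega))\le\int_{\partial L^0\cap\Omega}\sigma(\nu)+\varepsilon .$$

(b) *For each $\eta>0$, w.o.p. there is a lower set $M$, lying between $\{\psi\le-\eta\}$ and $\{\psi\le\eta\}$ in $\Omega$, such that*
$$R^{-D}\xi^0(R(M\cap\Omega))\ge\int_{\{\psi=0\}\cap\Omega}\sigma(\nu)-\varepsilon .$$

PROOF. Since $d/2<D$, Lemma 2.2(a) reduces both claims to bounds on expected maxima.

(a) For compact $\Sigma$, with $\eta$-neighborhood $\Sigma^\eta$, let
$$\mathcal G^*(\Sigma)=\lim_{\eta\downarrow0}\limsup_RR^{-D}\mathcal G(R\Sigma^\eta).$$
We have $\sigma(\nu)=0$ almost everywhere on $\partial L^0\cap\partial\Omega$. It therefore suffices to prove $\mathcal G^*(\Sigma)\le\int_\Sigma\sigma(\nu)$ for $\Sigma=\partial L^0\cap\bar\Omega$.

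The function $\mathcal G^*$ is subadditive. By Lemma 2.2 it is at most $C\sum|B_j|^{1-1/d}$ on a set covered by finitely many boxes $B_j$. In particular, it is at most $C$ times the area.

Almost every $x\in\partial L^0$ has a tangent plane and is a Lebesgue point of $\nu$. There are two cases.

If $\nu(x)>0$, take the motion $x+T(\cdot)$ which carries $\Pi$ to the tangent plane, and let $\Sigma_r=\partial L^0\cap(x+rT\Pi_1)$. As $r\to0$ this set lies in $x+rT\Pi_{o(1)}$. Hence (2.1) gives

$$\mathcal G^*(\Sigma_r)\le\int_{\Sigma_r}\sigma(\nu)+o(r^D). \tag{2.2}$$

If $\nu_i(x)=0$, let $\Sigma_r$ be the part of $\partial L^0$ in the cube of side $r$ centered at $x$. For fixed $\eta$ and small $r$, it is covered by $C\eta^{2-d}$ boxes with side $r$ in direction $i$ and $\eta r$ in the other directions. Thus $\mathcal G^*(\Sigma_r)\le C\eta^{1/d}r^D$, and (2.2) holds again.

By Vitali's theorem, finitely many small disjoint sets $\Sigma_r$ cover $\Sigma$ except for a compact set of arbitrarily small area. Subadditivity proves (a).

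(b) The expected maximum is $\mathcal G(R\{x\in\Omega:|\psi|\le\eta\})$. Choose a small $\varepsilon'$, then $\eta'\ll\varepsilon'$, and then $\ell$ with $\mathcal G(\ell\,\Pi_{\eta'})\ge(\kappa/\sqrt d-\varepsilon')\ell^D$.

For large $R$ the surface $R\{\psi=0\}$ is nearly flat on the scale $\ell$. Tile it with tangent images of $\ell\,\Pi_{\eta'}$ under motions, leaving gaps of width $\varepsilon'\ell$. The number of tiles can be made at least
$$(1-C\varepsilon')(R/\ell)^D(\sqrt d/\kappa)\int_{\{\psi=0\}\cap\Omega}\sigma(\nu).$$
The function $R\psi(\cdot/R)$ is $O(\eta'\ell)$ on the tiles, and it increases by at least $c|x-y|$ from $y$ to $x\ge y$. Distinct tiles are therefore incomparable, and their values of $\mathcal G$ add. ∎

Call a lower set $L$ a *subsolution* in an open set $O$ if $\xi^f(S)\ge0$ whenever $M$ is a lower set and $S=(L\setminus M)\cap O$ has compact closure in $O$. Call it a *supersolution* if $\xi^f(S)\le0$ whenever $S=(M\setminus L)\cap O$ has compact closure in $O$. If $O$ is a box, $L$ is a supersolution *up to* a face if $\bar S$ is also allowed to meet the relative interior of that face.

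In the first case $L\setminus S$ is a lower set. Indeed, if $y\in S$ and $y\le x\in L$, the segment from $y$ to $x$ lies in $L\setminus M$. It cannot leave $O$, so $x\in S$. In the second case $L\cup S$ is a lower set, for the same reason. Hence a maximizing lower set is a subsolution and a supersolution wherever it is unconstrained. The same holds up to the faces of a box within which it maximizes.

A subsolution remains one when the drift is increased. *Reflection*, which changes the signs of $x$, $V$ and $f$ and takes complements, exchanges the two notions. Put
$$\mathcal K\psi=\operatorname{div}\nabla\sigma(\nabla\psi)=\operatorname{tr}\big(\nabla^2\sigma(\nabla\psi)\,\nabla^2\psi\big).$$

**LEMMA 2.4.** *Let $b$ be continuous on $\bar\Omega$, let $f=b(\cdot/R)/R$, and let $\varepsilon>0$. W.o.p. the following hold for all lower sets $L$.*

(a) *Suppose $\mathcal K\psi+b<0$ on $\bar\Omega\cap\{\psi\ge0\}$. If $RL$ is a subsolution in $R(\Omega\cap\{\psi>-\varepsilon\})$, and $\psi\le-\varepsilon$ on $\overline{L\cap\Omega}\cap\partial\Omega$, then $\psi\le\varepsilon$ on $L\cap\Omega$.*

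(b) *Suppose $\mathcal K\psi+b>0$ on $\bar\Omega\cap\{\psi\le0\}$. If $RL$ is a supersolution in $R\Omega$ up to the face where $x_1$ is least, and $\psi\ge\varepsilon$ where $\overline{\Omega\setminus L}$ meets the other faces, then $\psi\ge-\varepsilon$ on $\Omega\setminus L$.*

PROOF. Let $J=\nabla\sigma(\nabla\psi)$ and $\Gamma(L)=\int_{\partial L\cap\Omega}J\cdot\nu$. The components of $J$ are positive. Since $\sigma$ is concave and homogeneous, $\sigma(\nu)\le J\cdot\nu$, with equality on $\{\psi=0\}$.

The functional $\Gamma$ is lower semicontinuous under uniform convergence of heights, since it is the supremum of $\int_L\operatorname{div}(\varphi J)$ over $\varphi\in C_c^1(\Omega)$ with $0\le\varphi\le1$. The heights, truncated to a bounded range, form a compact set. So Lemma 2.3(a) gives, for any $\varepsilon'>0$, w.o.p.
$$R^{-D}\xi^0(R(L\cap\Omega))\le\Gamma(L)+\varepsilon'\quad\text{for all }L .$$

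Take $M$ from Lemma 2.3(b), with $\eta<\varepsilon/2$ small. By the divergence theorem, $\Gamma(M)$ tends to $\Gamma(\{\psi\le0\})$ uniformly as $\eta\to0$. We may thus assume that $R^{-D}\xi^0(R(M\cap\Omega))\ge\Gamma(M)-\varepsilon'$.

Moreover, w.o.p. $R^{-D}(\xi^f-\xi^0)(RS)$ is within $\varepsilon'$ of $\int_Sb$ for all differences $S$ of lower sets in $\Omega$. To see this, apply Lemma 2.2(a) to the measure $\xi^f-\xi^0$ and to its total variation on each cell of a fixed fine grid. The cells cut by $\partial S$ have small total volume.

In case (a), $S=(L\setminus M)\cap\Omega$ has compact closure in $\Omega\cap\{\psi>-\varepsilon\}$. Hence
$$0\le R^{-D}\xi^f(RS)\le\Gamma(L\cup M)-\Gamma(M)+\int_Sb+3\varepsilon'=\int_S(\mathcal K\psi+b)+3\varepsilon'.$$
For small $\eta$ the last integrand is at most $-c$ on $S$. Suppose that $x\in L\cap\Omega$ and $\psi(x)>\varepsilon$. By the boundary condition, $x$ is at distance at least $c\varepsilon$ from the lower faces. So $S$ contains a cube of side $c\varepsilon$ below $x$. This is a contradiction when $\varepsilon'$ is small.

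In case (b), put $S=(M\setminus L)\cap\Omega$. Then $\Gamma(M)-\Gamma(M\cap L)$ equals $\int_S\mathcal K\psi$ plus the integral of $J_1>0$ over the trace of $S$ on the exempt face. Hence $0\ge\int_S(\mathcal K\psi+b)-3\varepsilon'$, and we conclude in the same way. ∎

## 3. Comparison on small scales

Lemma 2.4 locates a surface with radius of curvature $R$ to within $o(R)$. We need a much finer resolution. For an exponent $t>1$, link a height $H$, a width $W$ and a radius $R$ by
$$W=H^t,\qquad R=H^{2t-1},\qquad\text{so that } W^2=RH .$$

Let $Q_\pm$ be quadratic forms on $\Pi$ with $Q_--Q_+$ positive definite. Put
$$P_-=Q_-/R-5H,\qquad P_+=\max(P_-,Q_+/R).$$
The *lens* $\Lambda=\{P_-(u)<z<P_+(u)\}$ has width of order $W$ and volume of order $HW^D$.

For a constant $b$, a *maximizer* is a lower set $M$ which maximizes $\xi^{b/R}(M\cap\Lambda)$. We work in a cylinder $|u|\le CW$, with $C$ as large as needed. There $P_\pm$ are $O(H/W)$-Lipschitz. Without changing $M\cap\Lambda$ we may therefore assume that $M\setminus\Lambda=\{z\le P_-\}$, so that $P_-\le h_M\le P_+$. Then $M$ is a subsolution in open sets above $P_-$ and a supersolution in open sets below $P_+$.

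Call $t$ *attainable* if the following holds for the model and for its reflection: whenever $\kappa\Delta Q_-+b<0$, w.o.p. no maximizer contains the point $-H\mathbf 1$.

Given $x_0$, a vector $p>0$ and a constant $K$, define the *window*
$$O=\{x:|x-x_0|<KW,\ |p\cdot(x-x_0)|<KH\}.$$
Let $T=\operatorname{diag}(\bar p/p_i)$, and use the coordinates $x-x_0=T(u+z\mathbf 1)$. Write $A[y]=y\cdot Ay$ for a symmetric matrix $A$. On $O$ we have

$$p\cdot(x-x_0)+\frac{A[x-x_0]}{2R}=d\bar p\Big(z-\frac{Q(u)}R+o(H)\Big),\qquad Q(u)=-\frac{A[Tu]}{2d\bar p}. \tag{3.1}$$

If $\mathsf P$ is the orthogonal projection on $\Pi$, then $\nabla^2\sigma(p)=-\kappa(d\bar p)^{-1}T\mathsf PT$. Therefore $\kappa\Delta Q=\operatorname{tr}(\nabla^2\sigma(p)A)$.

**LEMMA 3.1.** *Let $t$ be attainable and $\varepsilon>0$. Let $\mathcal C$ be a compact set of triples $(p,A,b)$ with $p>0$ and $\operatorname{tr}(\nabla^2\sigma(p)A)+b<0$. There is a $K$ for which the following holds w.o.p. as $N\to\infty$. For all $(p,A,b)\in\mathcal C$, $|x_0|\le N$ and $N^\varepsilon\le R\le N$, no subsolution $L$ in $O$ for the drift $b/R$ satisfies both $x_0\in\bar L$ and*
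$$p\cdot(x-x_0)+A[x-x_0]/(2R)\le0\quad\text{on }L\cap O .$$

PROOF. By compactness there are finitely many triples $(Q_-,Q_+,b')$, each with $\kappa\Delta Q_-+b'<0$, such that every member of $\mathcal C$ has $Q\le Q_+$ and $b\le b'-c$ for one of them.

In the coordinates of (3.1), place the corresponding lens with its origin at height $H/2$ above $x_0$. Choose $K$ so that the lens lies well inside $O$. If $L$ is as in the statement, then $L\cap O$ lies under the top of the lens, and $L$ contains the point $-H\mathbf 1$ of the lens. Both facts hold with a margin of $H/4$. They therefore persist when $x_0$, $T$ and $R$ are rounded to a grid of mesh $N^{-3}$.

Only polynomially many lenses now occur. So w.o.p. none has a maximizer containing its point $-H\mathbf 1$. But if $M$ is a maximizer, then $(L\setminus M)\cap O$ lies in the lens and has nonnegative score. Thus $M\cup L$ is a maximizer which contains that point. ∎

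**LEMMA 3.2.** *Let $1\le s<t$, where either $s=1$ or $s$ is smaller than some attainable exponent $t_0$. For any lens with exponent $t$ and any $b$, w.o.p. the height $h$ of every maximizer satisfies*
$$|h(u)-h(v)|\le|u-v|^{1/s}+H/4 .$$

PROOF. The case $s=1$ is the Lipschitz property. Let $\zeta=1/s<1$, and suppose that the assertion is false. Let $\mathcal C_k$ consist of the triples with
$$|p-\mathbf 1/d|\le\tfrac1{2d},\qquad\|A\|\le k,\qquad b=\tfrac1k,\qquad\operatorname{tr}(\nabla^2\sigma(p)A)\le-\tfrac2k .$$
We can then select $H_k\to\infty$ and realizations in which the inequality fails, while Lemma 3.1 and its reflection hold for $\mathcal C_1,\dots,\mathcal C_k$. Here Lemma 3.1 is used with exponent $t_0$, $N=H_k^{2t}$ and $\varepsilon=1/(4t)$. The rest of the argument is deterministic, and we omit the index $k$.

Let $(u_0,v_0)$ maximize $h(u)-h(v)-|u-v|^\zeta$. Put $r=|u_0-v_0|$ and $e=(u_0-v_0)/r$. The maximum exceeds $H/4$, so $H/4\le r\le CH^s$. Over distances $O(r)$ the functions $P_\pm$ vary by $O(rH/W)=o(r^\zeta)$. Hence

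$$h(u_0)-P_-(u_0)\ge r^\zeta/2,\qquad P_+(v_0)-h(v_0)\ge r^\zeta/2. \tag{3.2}$$

In particular, $u_0$ and $v_0$ lie in the base of the lens. Set $R'=r^{2-\zeta}$, $\rho=r/\log r$ and $a=\zeta r^{\zeta-1}e$, and define
$$\alpha(y)=\frac{R'}{\rho^2}\big[h(u_0+\rho y)-h(u_0)-\rho\,a\cdot y\big],$$
$$\alpha'(y)=-\frac{R'}{\rho^2}\big[h(v_0+\rho y)-h(v_0)-\rho\,a\cdot y\big].$$
Maximality and Taylor's formula give, locally uniformly,

$$\alpha(y)+\alpha'(y')\le\tfrac\zeta2|y-y'|^2-\tfrac{\zeta(2-\zeta)}2\big(e\cdot(y-y')\big)^2+o(1). \tag{3.3}$$

Pass to a subsequence along which $e$ converges and the hypographs of $\alpha$ and $\alpha'$ converge in the sense of Kuratowski. The limits $\bar\alpha,\bar\alpha'$ are upper semicontinuous, with values in $[-\infty,\infty)$. They are nonnegative at $0$ and satisfy (3.3) without the error term.

We claim that both are subharmonic. If $\bar\alpha$ is not, some quadratic polynomial $\varphi$ with $\Delta\varphi<0$ touches it strictly from above at a point. Then the maxima of $\alpha-\varphi$ over a fixed small ball are attained at points converging to the point of contact.

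In the original variables, a quadratic with Hessian $\nabla^2\varphi/R'$ and slope $o(1)$ touches $h$ from above on a ball of radius $c\rho$. The window with radius parameter $R'$ and exponent $t_0$ has width of order
$$r^{(2-\zeta)/(2-1/t_0)}=o(\rho).$$
Its points have height $h(u_0)+o(r^\zeta)$. By (3.2) it lies above $P_-$, so the maximizer is a subsolution there. Since $R'\le CH^{2s-1}=o(R)$, the drift is $o(1/R')$. This contradicts Lemma 3.1 for a fixed $\mathcal C_{k_0}$. The reflected argument applies to $\bar\alpha'$.

Now let $y'$ be the mirror image of $y$ in $e^\perp$. Then (3.3) gives
$$\bar\alpha(y)+\bar\alpha'(y')\le-2\zeta(1-\zeta)(e\cdot y)^2 .$$
Averaging over the unit sphere yields $\bar\alpha(0)+\bar\alpha'(0)<0$, a contradiction. ∎

**THEOREM 3.3.** *The supremum $t^*$ of the attainable exponents is at least $3/(5-d)$ for $d=3,4$. It is infinite for $d\ge5$.*

PROOF. Let $s$ be as in Lemma 3.2. We show that $t$ is attainable if

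$$s<t<\frac{3+2Ds}{4+D}. \tag{3.4}$$

This suffices. Taking $s=1$ shows that attainable exponents exist, since $D\ge2$. If $t^*$ is finite, letting $s\uparrow t^*$ gives $(4-D)t^*\ge3$.

Suppose that $t$ satisfies (3.4) and is not attainable. Then there are a lens and a $b$, with $\kappa\Delta Q_-+b<0$, such that along a sequence $H\to\infty$ some maximizer contains $-H\mathbf 1$ with probability at least $H^{-C}$. We work along this sequence. Fix $b'>b$ with $\kappa\Delta Q_-+b'<0$. Write $\xi$ and $\xi'$ for the scores with drifts $b/R$ and $b'/R$.

*Step 1: w.o.p. every maximizer for $\xi'$ contains $-4H\mathbf 1$.* Let
$$B=\{|u|\le(H/4)^s,\ -3H\le z\le-2H\}\subset\Lambda,$$
$$U=\max_{L\supset B}\xi'(L\cap\Lambda)-\max_{L\cap B=\emptyset}\xi'(L\cap\Lambda).$$
By Lemma 3.2, with probability at least $H^{-C}/2$ some maximizer $M$ for $\xi$ contains $B$. If so, then for any $L$ disjoint from $B$,
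$$\xi'((M\setminus L)\cap\Lambda)\ge\xi((M\setminus L)\cap\Lambda)+(\xi'-\xi)(B)\ge(\xi'-\xi)(B).$$
Comparing $L\cup M$ with $L$ shows that $U\ge(\xi'-\xi)(B)$.

The mean of $(\xi'-\xi)(B)$ has order $|B|/R\asymp H^{2+Ds-2t}$. By (3.4), this exceeds $|\Lambda|^{1/2}\asymp H^{(1+Dt)/2}$ by a positive power of $H$. By Lemma 2.2(a), both $U$ and $(\xi'-\xi)(B)$ are w.o.p. within $o(|B|/R)$ of their means. It follows that $\mathbb EU\ge c|B|/R$, and hence that $U>0$ w.o.p. Then every maximizer for $\xi'$ meets $B$. By Lemma 3.2 it contains $-4H\mathbf 1$.

*Step 2: this contradicts Lemma 2.4.* Choose a form $Q_0$ such that $Q_0-Q_-$ is positive definite and $\kappa\Delta Q_0+b'<0$. Let
$$\psi_0=z-Q_0(u),\qquad\psi=\psi_0-\eta(|u|^2-\rho^2/2).$$
Choose $\eta>0$ and a cube $\Omega$ centered at $0$ so small that, on $\bar\Omega$, both functions have positive partial derivatives and $\mathcal K\psi+b'<0$. Then take $\rho$ much smaller than the side of $\Omega$, and put $\varepsilon=\eta\rho^2/4$.

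Let $G$ maximize $\xi'(R(L\cap\Omega))$ among lower sets which agree with $\{\psi_0\le0\}$ on $\Omega\cap\{|u|\ge\rho\}$. The set $G\cap\Omega\cap\{\psi>-\varepsilon\}$ lies in $\{|u|<\rho\}$, and by the Lipschitz property it is within $C\rho$ of the origin. So Lemma 2.4(a) applies, and w.o.p. $h_G(0)\le-\varepsilon$.

It follows that $h_G-Q_0$ attains its minimum over $|u|\le\rho$ at a point $u_0$ with $|u_0|\le\rho-\varepsilon/2$. Let $x_0$ be the corresponding boundary point of $RG$, and let $p=\nabla\psi_0(x_0/R)=\mathbf 1/d+O(\rho)$. Near $x_0$, the set $RG$ contains all points where $\psi_0(x/R)<\psi_0(x_0/R)$.

Use the coordinates of (3.1) in a window $O$ at $x_0$. The form there is $Q=Q_0+O(\rho)$, which dominates $Q_-$ if $\rho$ is small. Thus, within $O$, the set $RG$ contains $\{z\le Q_-(u)/R-H/4\}$.

Place the lens with its origin at height $9H/2$ above $x_0$, and round the motion as in Lemma 3.1. Step 1 holds w.o.p. for all the rounded lenses at once. Let $M$ be a maximizer for this lens. Then $(M\setminus RG)\cap O$ lies in the lens, and its score is nonpositive because $RG$ is a supersolution in $O$. So $M\cap RG$ is also a maximizer. By Step 1 it contains a point at height about $H/2$ above $x_0$. That point is not in $RG$, which is the desired contradiction. ∎

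## 4. Bias and error

In this section $d\ge3$, and the two estimators are treated together. Under (M), put $\beta=2g$ and $\kappa=\kappa_d$. Under (A), let $\hat m_n$ and $m$ stand for $\hat\mu_n$ and $\mu$, and put $\beta=w=1$ and $\kappa=\kappa_Z$. Recall that $\delta=n^{-1/(2d)}$.

Under (M), write $Y_j=F_{X_j}^{-1}((1-V_j)/2)$ with $V_j$ uniform on $[-1,1]$. The summands of Lemma 2.1 are then sign scores with drift $f_a(x)=2F_x(a)-1$. Under (A) they are linear scores with drift $f_a(x)=a-m(x)$. In both cases $f_a$ is nondecreasing in $a$, and uniformly in $x$,

$$f_a(x)=(\beta(x)+o(1))(a-m(x))\quad\text{as }a-m(x)\to0. \tag{4.1}$$

Write $L_a=\{\hat m_n\le a\}$, and let $\tilde\xi^f$ denote the sum of scores over the sample. In proving statements which hold w.o.p. we may take the sample size to be Poisson with mean $n$, since it then equals $n$ with probability at least $cn^{-1/2}$.

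Put $\bar x_i=\min(x_i,1-x_i)$ and $\pi(x)=\prod_i\min(1,\bar x_i/\delta)$. We begin with a rough bound which is valid up to the edges and corners.

**LEMMA 4.1.** *For every $\gamma>1/d$ there is a $C$ such that w.o.p. $|\hat m_n-m|\le C\delta\pi^{-\gamma}$ on $I$.*

PROOF. A lower set of volume at most $2^{-j}$ in the unit cube lies in $\{\prod y_i\le2^{-j}\}$. This region is covered by at most $(j+1)^D$ dyadic boxes, each of volume at most $2^{d-j}$.

Let $B\subset I$ be a box with $n|B|\le v_0\le Cn$, and let $v_0^{-1/d}\le b\le1$. Rescale these covers to $B$, make each disjoint, and apply Lemma 2.2 to the pieces. For small fixed $\eta,\varepsilon>0$ we find that w.o.p., for all lower sets $L$, with $v=n|L\cap B|$,

$$\begin{aligned}\tilde\xi^{-b}(L\cap B)&\le-2cbv+C(v_0/v)^\eta v^{1-1/d}+n^\varepsilon\\&\le-cbv+Cb^{1-d}(v_0b^d)^{d\eta}+n^\varepsilon.\end{aligned} \tag{4.2}$$

Fix $x$, and let $x'_i=\max(x_i-\delta,0)$. Let $a=m(x)-K\delta$, where $C\le K\le1/\delta$. Suppose that $\hat m_n(x)\le a$. Then $S=L_a\cap\{y\ge x'\}$ has nonnegative score, by Lemma 2.1. It contains the box $[x',x]$, whose volume is at least $\pi(x)\delta^d$.

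Divide $\{y\in I:y\ge x'\}$ into the cube $|y-x'|_\infty\le\delta$, indexed by $k=0$, and the shells $2^{k-1}\delta<|y-x'|_\infty\le2^k\delta$. Each is a union of at most $2^d$ boxes. By (4.1) and the lower bound on $\partial_im$, we have $f_a\le-c\delta(K+2^k)$ on the $k$th of them.

Apply (4.2) with $b=c\delta(K+2^k)$ and $v_0=2^{kd}\delta^{-d}$, and sum over $k$. Given a small $\eta'>0$, and taking $\eta$ and $\varepsilon$ small enough, we obtain
$$0\le\delta^{1-d}\big(-cK\pi(x)+CK^{1-d+\eta'}\big).$$
The terms $n^\varepsilon$ have been absorbed by using $K\le1/\delta$. This inequality is false for $K=C'\pi(x)^{-1/(d-\eta')}$ with $C'$ large.

Choose $\eta'$ so that $1/(d-\eta')<\gamma$. We get $m(x)-\hat m_n(x)\le C\delta\pi(x)^{-\gamma}$ whenever this $K$ is at most $1/\delta$. When it is larger, $\delta\pi(x)^{-\gamma}$ exceeds a positive power of $n$, and the truncation gives the bound.

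A union bound over a grid of mesh $n^{-2}$, together with monotonicity, makes the bound uniform in $x$. Reflection gives the opposite inequality. ∎

The next lemma reduces a general design density to the standard model. For $x^0\in I$ define the chart
$$\Theta_i(x)=w(x^0)^{1/d}\big[(x_i-x_i^0)+\tfrac12\,\partial_i\log w(x^0)\,(x_i-x_i^0)^2\big].$$
Near $x^0$ it is an order isomorphism which takes boxes to boxes.

**LEMMA 4.2.** *Map the sample points with $|x-x^0|_\infty\le C\delta$ by $\delta^{-2}\Theta$. They can be coupled with standard models $\xi_-$ and $\xi_+$ so that, as measures on the image and for all drifts $|f|\le\frac12$,*
$$\xi_-^{\,f-C'\delta^2}\le\tilde\xi^f\le\xi_+^{\,f+C'\delta^2}.$$

PROOF. Under (A) the image is already standard. Under (M), the Jacobian of $\Theta$ is $w(x)(1+O(\delta^2))$. So the image has an intensity $\rho$ with $|\rho-1|\le\varepsilon=O(\delta^2)$.

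Replace each mark $V$ by $V'=\rho V$. The result is the restriction to $|V'|\le\rho$ of a Poisson process of intensity $\frac12$ on $\mathbb R^d\times\mathbb R$. Let $\xi_+$ use the points of this process with $|V'-\varepsilon|\le1$, and give them the marks $V'-\varepsilon$.

With drift $f+2\varepsilon$, the passage to $\xi_+$ deletes only negative scores, adds only positive scores, and lowers none of the others. The construction of $\xi_-$ is symmetric. ∎

**THEOREM 4.3.** *Assume* (M) *or* (A), *and let $d\ge3$ and $1<\theta<\min\{(d+1)/3,\,2\}$. W.o.p., for every $x$ with $\operatorname{dist}(x,\partial I)\ge\delta$,*
$$|\hat m_n(x)-m(x)|\le C\delta\exp\{-c\operatorname{dist}(x,\partial I)/\delta\}+\delta^\theta .$$

PROOF. By Lemma 4.1 we may assume that $|\hat m_n-m|\le C_0\delta$ on $I'=[\delta,1-\delta]^d$. By Theorem 3.3 there is an attainable $t$ with $2-1/t>\theta$. For a small constant $c_0$ put
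$$\omega(x)=3C_0\delta\sum_i\big(e^{-c_0x_i/\delta}+e^{-c_0(1-x_i)/\delta}\big),\qquad\psi=m-\omega .$$
Then $\nabla\psi$ stays in a fixed compact subset of $(0,\infty)^d$, and $\|\nabla^2\omega\|\le c_0^2\omega/\delta^2$. Also $\omega>C_0\delta$ within distance $2\delta$ of $\partial I$.

Suppose that $a=\hat m_n(x)<\psi(x)-\delta^\theta$ for some $x\in I'$. Let $x^*$ maximize $\psi$ over the closure of $L_a\cap I'$, and define $R$ by $1/R=m(x^*)-a$. Then
$$\omega(x^*)+\delta^\theta<1/R\le C_0\delta .$$
In particular, $x^*$ is more than $2\delta$ from $\partial I$. With $W=R^{t/(2t-1)}$ and $H=W^2/R$, the choice of $t$ gives
$$\delta^2W=o(\delta),\qquad\delta^2H=o(1/R).$$

Cover $I'$ by polynomially many of the charts of Lemma 4.2, and take one centered within $\delta$ of $x^*$. In this chart the function $\delta^{-2}\psi$ has a gradient $p$ at $x^*$ which lies in a fixed compact subset of $(0,\infty)^d$.

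A window at $x^*$ has diameter $o(\delta)$ in the original coordinates, so $\omega=(1+o(1))\omega(x^*)$ on it. In the chart, the Hessian of $\delta^{-2}\psi$ on the window therefore has norm at most
$$C\delta^2+Cc_0^2\,\omega(x^*)\le Cc_0^2/R .$$
Since $\psi\le\psi(x^*)$ on $L_a\cap I'$, the set $L_a$ satisfies the inequality of Lemma 3.1 with $A$ equal to $-Cc_0^2$ times the identity.

On the window, $\psi-\psi(x^*)=O(\delta^2H)=o(1/R)$. Hence $m-a=(1+o(1))/R$ there. By (4.1) and Lemma 4.2, and since $\delta^2=o(1/R)$, the set $L_a$ is a subsolution in the window for $\xi_+$ with drift $-c/R$. Here $c$ does not depend on $c_0$.

For small $c_0$, Lemma 3.1 shows that w.o.p. this happens in none of the charts. Thus $\hat m_n\ge m-\omega-\delta^\theta$ on $I'$. Reflection gives the upper bound. ∎

We now define the profile. For $0<\tau<1$ let

$$\Phi(\tau)=\Big\{\frac2d\big(D\tau^{-1/D}+\tau-d\big)\Big\}^{1/2},\qquad s(\tau)=\frac1d\int_0^\tau\frac{dr}{\Phi(r)},\qquad\phi(s(\tau))=\Phi(\tau). \tag{4.3}$$

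The function $\Phi$ is positive and decreasing, and it vanishes linearly at $1$. So $s$ maps $(0,1)$ onto $(0,\infty)$. The profile $\phi$ is decreasing, has order $s^{-1/(2d-1)}$ at $0$, and decays exponentially at infinity. Differentiating (4.3) gives

$$(1-\phi')^{1/d-1}=\tau,\qquad \tau'(s)=d\cdot\phi(s). \tag{4.4}$$

Put
$$\lambda=\Big\{\frac\kappa\beta\Big(\frac{\partial_1m\cdots\partial_dm}{w}\Big)^{1/d}\Big\}^{1/2}.$$

**THEOREM 4.4.** *Assume* (M) *or* (A), *and let $d\ge3$. Let $x^0$ be in the relative interior of the face $x_i=0$, and let $s>0$. With $e_i$ the $i$th unit vector, almost surely*
$$\delta^{-1}(\hat m_n-m)(x^0+s\delta e_i)\ \longrightarrow\ -\lambda(x^0)\,\phi\big(s\,\partial_im(x^0)/\lambda(x^0)\big).$$
*At the face $x_i=1$ the same holds at $x^0-s\delta e_i$, with the opposite sign in the limit.*

PROOF. By reflection and relabeling it suffices to treat the face $x_1=0$. Use the coordinates $y=\Theta(x)/\delta$, and put $R=1/\delta$ and $p=w(x^0)^{-1/d}\nabla m(x^0)$. Evaluate $\beta$ and $\lambda$ at $x^0$, so that $\beta\lambda^2=\kappa\bar p$. The point of interest tends to $y^0=w(x^0)^{1/d}se_1$.

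Consider a level $a=m(x^0)+\alpha\delta$, and let $L$ be the image of $L_a$. On bounded sets the drift is $\{\beta(\alpha-p\cdot y)+o(1)\}/R$. Lemma 4.2 changes only the $o(1)$.

Let $v(y_1)=-\lambda\phi(p_1y_1/\lambda)$. For the function $p\cdot y+v(y_1)$, the field $\nabla\sigma$ evaluated at the gradient depends only on $y_1$. By (4.4), its first component is $\kappa\bar p\,\tau/(d\,p_1)$. A second use of (4.4) gives

$$\mathcal K(p\cdot y+v)=-\beta v. \tag{4.5}$$

Write $\langle y\rangle=(1+|y|^2)^{1/2}$, and fix small $s_0,\eta>0$.

*Lower bound.* By Lemma 4.1 there is a $C_1=C_1(s_0)$ such that, on any bounded set, w.o.p. $p\cdot y-\alpha\le C_1$ on $L\cap\{y_1\ge s_0\}$. Choose $s_1\in(s_0,2s_0)$ with $v(s_1-s_0)<-C_1-1$. Let
$$\psi=p\cdot y+v(y_1-s_0)-\alpha-\eta-\eta'\langle y\rangle,\qquad b=\beta(\alpha-p\cdot y+\eta/2).$$
On $y_1\ge s_1$ the first two derivatives of $v(y_1-s_0)$ are bounded. So (4.5) gives, uniformly there,
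$$\mathcal K\psi+b\le-\beta\psi-\beta\eta/2+O(\eta').$$
For small $\eta'>0$ this is negative where $\psi\ge0$, and $\psi$ has positive partial derivatives.

Let $\Omega=(s_1,s_2)\times(-s_2,s_2)^D$, with $\eta's_2>C_1+1$. Then $\psi\le-1$ on $\overline{L\cap\Omega}\cap\partial\Omega$. By Lemma 2.4(a), w.o.p. $\psi\le\eta$ on $L\cap\Omega$.

Take $\alpha=p\cdot y^0+v(y^0_1-s_0)-4\eta$, and arrange that $\eta'\langle y^0\rangle\le\eta$. Then a neighborhood of $y^0$ misses $L$. Hence the normalized error is w.o.p. at least $v(y_1^0-s_0)-5\eta$.

*Upper bound.* Apply Lemma 4.1 at $y+e_1$ and use monotonicity. This gives a constant $C_2$ such that, on any bounded part of $\{y_1\ge0\}$, w.o.p. $p\cdot y-\alpha\ge-C_2$ off $L$. Let
$$\psi=p\cdot y+v(y_1+s_0)-\alpha+\eta+\eta'\langle y\rangle,\qquad b=\beta(\alpha-p\cdot y-\eta/2).$$
For small $\eta'$ we have $\mathcal K\psi+b>0$ where $\psi\le0$ and $y_1\ge0$.

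Let $\Omega=(0,s_2)\times(-s_2,s_2)^D$. For large $s_2$, we have $\psi\ge1$ where $\overline{\Omega\setminus L}$ meets the faces other than $y_1=0$. That face lies in the boundary of the design, so $RL$ is a supersolution up to it. By Lemma 2.4(b), w.o.p. $\psi\ge-\eta$ on $\Omega\setminus L$.

Taking $\alpha=p\cdot y^0+v(y_1^0+s_0)+4\eta$, we find that the normalized error is w.o.p. at most $v(y^0_1+s_0)+5\eta$.

Apply the Borel–Cantelli lemma, and let $s_0$ and $\eta$ tend to zero. ∎

**THEOREM 4.5.** *Assume* (M) *or* (A). *Let $d=4$ and $3/2<q<4$, or let $d\ge5$ and $1<q<d$. Then, almost surely and in the mean,*

$$n^{(q+1)/(2d)}\int_I|\hat m_n-m|^q\,w\,dx\ \longrightarrow\ \frac1d\int_0^1\Phi(\tau)^{q-1}d\tau\ \int_{\partial I}\frac{\lambda^{q+1}\,w}{|\partial_\nu m|}\,dS. \tag{4.6}$$

PROOF. The restrictions on $q$ allow us to choose $\theta>1+1/q$ in Theorem 4.3 and $\gamma<1/q$ in Lemma 4.1. Put $r_n=(|\hat m_n-m|-\delta^\theta)_+$. Replacing $|\hat m_n-m|$ by $r_n$ changes the $L_q$ norm by at most $\delta^\theta=o(\delta^{1+1/q})$. It is therefore enough to treat $r_n$.

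Divide $I$ into $2d$ parts according to the nearest face. In the part belonging to $x_1=0$, substitute $x_1=s\delta$. Lemma 4.1 and Theorem 4.3 show that w.o.p., throughout this part,
$$(r_n/\delta)^q\le C(1+s^{-\gamma q})e^{-cs}\prod_{i\ge2}\bar x_i^{-\gamma q}.$$
The right side is integrable over $(0,\infty)\times(0,1)^D$.

By Theorem 4.4 and Fubini's theorem, almost surely $r_n/\delta\to\lambda\phi(s\,\partial_1m/\lambda)$ for almost every $(s,x_2,\dots,x_d)$. By dominated convergence, this part contributes in the limit
$$\int_0^\infty\phi(s)^q\,ds\int_{\{x_1=0\}}\frac{\lambda^{q+1}w}{\partial_1m}\,dS .$$
By (4.3), $\int_0^\infty\phi^q=d^{-1}\int_0^1\Phi^{q-1}$. Summing over the faces proves almost sure convergence.

The left side of (4.6) is w.o.p. bounded by a constant. By the truncation, it is always bounded by a power of $n$. Convergence in the mean follows. ∎

## 5. Comparison of the two estimators

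When the errors are symmetric, $\hat m_n$ and $\hat\mu_n$ estimate the same function. Their risks can then be compared without knowing $\kappa_d$.

**COROLLARY 5.1.** *Let $d\ge4$ and assume* (A). *Suppose that $Z$ is symmetric and that its distribution function has derivative $g>0$ at zero. Then*
$$\frac{\mathbb E\int_I(\hat\mu_n-\mu)^2}{\mathbb E\int_I(\hat m_n-\mu)^2}\ \longrightarrow\ \varrho^{3/2},\qquad\varrho=\frac{2g\,\kappa_Z}{\kappa_d}.$$
*The limit does not depend on $\mu$, and*

$$2g\,\mathbb E|Z|\ \le\ \varrho\ \le\ 2g\int_0^\infty\mathbb P(|Z|>y)^{1-1/d}\,dy. \tag{5.1}$$

PROOF. Both (M) and (A) hold, so the limit follows from Theorem 4.5.

Write $\mathcal G_Z$ and $\mathcal G_\pm$ for $\mathcal G$ with linear scores and with sign scores. The sign of $Z$ is independent of $|Z|$. Jensen's inequality, applied to the magnitudes, gives $\mathcal G_Z\ge\mathbb E|Z|\,\mathcal G_\pm$. This proves the lower bound.

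For the upper bound, write $Z=\int_0^\infty\operatorname{sgn}(Z)\,1\{|Z|>y\}\,dy$. The points with $|Z|>y$ form a Poisson process of intensity $\mathbb P(|Z|>y)$ with symmetric signs. Hence
$$\mathcal G_Z(S)\le\int_0^\infty\mathcal G_\pm\big(\mathbb P(|Z|>y)^{1/d}S\big)\,dy .$$
Take $S=\ell\,\Pi_\eta$ and pass to the limit (2.1), using Lemma 2.2(b) for domination. ∎

**Bilateral exponential errors.** Here (5.1) reads $1\le\varrho\le d/(d-1)$. So the median estimator is asymptotically at least as good as least squares.

**Normal errors.** Take the variance to be one, so that $\mathbb P(|Z|>y)\le e^{-y^2/2}$. By the Schwarz inequality,
$$\int_0^\infty\mathbb P(|Z|>y)^{3/4}dy\le\Big(\mathbb E|Z|\int_0^\infty e^{-y^2/4}dy\Big)^{1/2}=2^{1/4}.$$
Thus $2/\pi\le\varrho<0.95$ for all $d\ge4$, and least squares is strictly better.

Both conclusions agree in direction with the one-dimensional simulations of Cryer et al. (1972). The criterion, however, is not the familiar one. For a single sample the efficiency of the median is $4g^2\operatorname{Var}Z$. Here the two bounds in (5.1) meet at $2g\,\mathbb E|Z|$ as $d\to\infty$. In high dimensions, then, the accuracy of least squares is governed by the mean absolute error of the noise rather than by its variance.

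The results leave three cases open: the exact risk for $d=3$, the absolute error loss $q=1$, and lattice designs, for which the motions of Section 2 are not available.

For random designs and smooth increasing functions of four or more variables, the practical conclusion concerns the fitted values within a few multiples of $n^{-1/(2d)}$ of a face. They are too low at the lower faces and too high at the upper ones, by the amount given in Theorem 4.4. To first order they account for all of the integrated squared error.
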